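\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}

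\title{When Hardness of DNFs Comes from a Single Shifted Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of labeled distributions has small variance if every bounded function is nearly uncorrelated with a typical member of the family. Malach and Shalev-Shwartz showed that such families are hard both to approximate and to learn. Their main theorem gives a family of AND-OR-AND functions on $O(m^3)$ bits with variance at most $17^{-2m}$, and its proof imports a spectral bound of Razborov and Sherstov. In this work, we prove the theorem from first principles, with the same bound and for every $m$. Our family consists of the shifts of one explicit labeled distribution over $\integers_{19}$-valued matrices. The analysis uses a finite difference, the binomial theorem and Parseval's identity, and needs no threshold degree, linear programming duality or pattern matrices. We also give a short proof of a sharper form of the accompanying bound for depth-two networks.
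\end{abstract}

\noindent\textbf{Keywords:} Hardness of learning, approximation, DNF formulas, discrepancy, Fourier analysis

\section{Introduction}

Let $\cx$ be a finite input space, and let $\ca$ be a finite set of pairs $(f,\cd)$, each made of a target $f:\cx\to\{\pm1\}$ and a distribution $\cd$ over $\cx$. The \textit{variance} of $\ca$ measures how well one fixed function can correlate with a uniformly random member of $\ca$:
\[
\Var(\ca) := \sup_{\phi:\cx\to[-1,1]}\ \E_{(f,\cd)\sim\ca}\Big(\E_{\x\sim\cd} f(\x)\phi(\x)\Big)^2 .
\]
This quantity was introduced by \citet{malach2020}. They showed that small variance is an obstacle to approximation by linear classes and shallow networks, and also to learning by correlation queries and gradient-descent.

For parities, a bound on the variance is immediate from orthogonality. The difficult case is that of DNF formulas. The main theorem of \citet[Section~5.1]{malach2020} says that, for a universal constant $d$ and all large $m$, some family with targets of the form
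\begin{equation}
\label{eq:target}
f_\z(\x)=\bigwedge_{i=1}^{m}\bigvee_{j=1}^{dm^2}(x_{ij}\wedge z_{ij})
\end{equation}
satisfies $\Var(\ca)\le 17^{-2m}$. All of their $2^{\Omega(n^{1/3})}$ lower bounds for DNFs and $\mathrm{AC}^0$ rest on this theorem. They take both the hard distribution and the spectral estimate from \citet{razborov2010}.

In this work, we show that the theorem has a direct proof, close in spirit to the one for parities. Let $\x$ and $\z$ be matrices over $\integers_q$, and ask whether every row of $\x-\z$ contains a zero. In one-hot encoding, this is exactly the function in Eq.~(\ref{eq:target}). The targets are therefore shifts of a single function, and the proof has two steps:
\begin{enumerate}
\item If $f$ has correlation at most $\epsilon$ with every character under $\cd$, then the shifts of $(f,\cd)$ have variance at most $\epsilon^2$ (Lemma~\ref{lem:shift}).
\item Under an explicit distribution, the function ``every row contains a zero'' has correlation at most $(q-2)^{-m}$ with every character (Lemma~\ref{lem:key}).
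\end{enumerate}
Taking $q=19$ gives the theorem. No earlier result is used beyond textbook facts.

To get from the variance to depth-two networks, \citet[Section~4.2]{malach2020} prove a second theorem, by rounding the weights and reducing to a linear class. We replace that argument by a single integral, which also improves the dependence on the variance from $\Var(\ca)^{1/3}$ to $\Var(\ca)^{1/2}$. The result on $\mathrm{AC}^0$ thus has a complete proof here as well.

\section{Related Work}

We first describe the existing routes to the theorem, and then the origin of each idea that we borrow.

\subsection{Earlier Proofs}

\paragraph{Sign-Rank} The original proof, which has $d=8\cdot17^6$, uses the distribution that \citet{razborov2010} built for their lower bound on the sign-rank of $\mathrm{AC}^0$. Much of their effort goes into making the distribution smooth. Smoothness plays no role in bounding the variance. Our distribution is not smooth, and we make no claim about sign-rank.

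\paragraph{Discrepancy} The variance is a close relative of discrepancy in communication complexity. Functions in $\mathrm{AC}^0$ with exponentially small discrepancy were first found by \citet{sherstov2009} and by \citet{buhrman2007}. The first work reaches the exponent $n^{1/5}$. The second reaches $n^{1/3}$ for a different function, and builds on the machinery of \citet{razborov2003}.

\paragraph{Pattern Matrices} The closest earlier work, and the simplest route to the theorem that we know of, is the pattern matrix method of \citet{sherstov2011}; see also the survey of \citet{bun2022}. It has three stages. The threshold degree of the AND-OR function is bounded from below, following \citet{minsky1969}. Linear programming duality then yields a distribution under which this function is orthogonal to all low-degree polynomials. Finally, each variable is replaced by a masked bit selected from a block of new variables, and the singular values of the resulting matrix are computed by splitting it into mutually orthogonal pieces, one for each Fourier coefficient. The selection is what damps the high degrees. The block composition method of \citet{shi2009} damps them with an inner function of small spectral discrepancy.

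Our observation is that no separate damping stage is needed. The inputs of Minsky and Papert can be taken sparse and randomly placed, and then a plain equality test over a constant alphabet is enough. One formula, Eq.~(\ref{eq:moment}) below, gives both the vanishing of the low degrees and the decay of the high ones. Since equality is invariant under shifts, the computation of singular values reduces to Parseval's identity.

\subsection{Borrowed Ideas}

\paragraph{The Hard Distribution} Giving row $i$ the weight $(t-2i+1)^2$, so that the function alternates with $t$, is the idea of \citet{minsky1969}, and Eq.~(\ref{eq:moment}) is their symmetrization written out for one monomial. Replacing the count of sign changes by an explicit dual solution with binomial weights goes back to \citet{odonnell2010}. Eigenvalues that are polynomial in an intersection size, and decay with their degree, are central in \citet{razborov2003}.

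\paragraph{Shift Invariance} It is classical that characters diagonalize a matrix of the form $[h(\x-\z)]_{\x,\z}$, and Lemma~\ref{lem:shift} is this fact. \citet{chattopadhyay2017} study the discrepancy of such matrices over $\integers_2^n$. Their lower bounds use duality, together with the selector construction of \citet{krause1997}.

\paragraph{Neural Networks} Splitting a gate with bounded weights into a few products $\phi(\x)\psi(\z)$ is a standard step in lower bounds for threshold circuits \citep{hajnal1993}, and it also underlies the rounding argument of \citet{malach2020}. Our proof of Theorem~\ref{thm:network} is a continuous form of this step.

\section{Problem Setting}

We identify $+1$ with ``true'' and $-1$ with ``false''. The opposite convention only renames the inputs and negates the targets, which leaves the variance unchanged. We use the following notation:
\begin{itemize}
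\item The \textbf{correlation} of $f$ with a real or complex function $\phi$ is $\inner{f,\phi}_\cd=\E_{\x\sim\cd}f(\x)\phi(\x)$.
\item A \textbf{distribution family} is a set $\ca=\{(f_\z,\cd_\z):\z\in\cz\}$ of distinct pairs, indexed by a finite set $\cz$. Expectations over $\z$ are uniform, so $\Var(\ca)=\sup_{\norm{\phi}_\infty\le1}\E_\z\inner{f_\z,\phi}_{\cd_\z}^2$, over real $\phi$.
\item The \textbf{loss} of $h:\cx\to\reals$ is $L_{f(\cd)}(h)=\E_{\x\sim\cd}\ell(h(\x),f(\x))$.
\end{itemize}
The loss appears only in the applications. There, $\ell$ is convex in its first argument, with $\ell(0,y)=\ell_0$ and $\ell'(0,y)=-y$; the hinge-loss is an example. A convex function lies above its tangent at zero, and so
\begin{equation}
\label{eq:tangent}
L_{f(\cd)}(h)\ge \ell_0-\inner{f,h}_\cd .
\end{equation}

\section{Variance of Shift Families}

We begin with the easy step. Let $G=\integers_q^I$ for a finite set $I$, and let $\omega$ be a primitive $q$-th root of unity. The characters $\chi_\ba(\y)=\prod_{e\in I}\omega^{a_ey_e}$, for $\ba\in G$, form an orthonormal basis of the complex functions on $G$ under the uniform distribution. For a pair $(f,\cd)$ over $G$, define its \textit{shift} by $\z\in G$ as
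\[
f_\z(\x)=f(\x-\z),\qquad \cd_\z(\x)=\cd(\x-\z).
\]

\begin{lemma}
\label{lem:shift}
If $\abs{\inner{f,\chi_\ba}_\cd}\le\epsilon$ for all $\ba\in G$, then $\E_{\z}\inner{f_\z,\phi}_{\cd_\z}^2\le\epsilon^2$ for all $\phi:G\to[-1,1]$.
\end{lemma}

\begin{proof}
Write $\phi=\sum_\ba\hat\phi(\ba)\chi_\ba$. Since $\chi_\ba(\y+\z)=\chi_\ba(\y)\chi_\ba(\z)$,
\[
\inner{f_\z,\phi}_{\cd_\z}=\E_{\y\sim\cd}f(\y)\phi(\y+\z)=\sum_\ba\hat\phi(\ba)\inner{f,\chi_\ba}_\cd\,\chi_\ba(\z).
\]
By Parseval's identity, the mean square of this function of $\z$ is at most $\epsilon^2\sum_\ba|\hat\phi(\ba)|^2=\epsilon^2\E_\z\phi(\z)^2\le\epsilon^2$.
\end{proof}

\section{The AND-OR-AND Family}

We now construct a pair $(f,\cd)$ to which Lemma~\ref{lem:shift} applies. This proves the main theorem, and we then turn to its consequences.

\subsection{Variance of the AND-OR-AND Function}

\begin{theorem}
\label{thm:main}
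Let $m\ge1$ and $q\ge3$ be integers, and let $d=4q^2$. There are sets $\cx=\cz\subseteq\{\pm1\}^{dm^3}$ and a distribution family $\ca=\{(f_\z,\cd_\z):\z\in\cz\}$ over $\cx$ such that:
\begin{itemize}
\item $f_\z(\x)=\bigwedge_{i=1}^{m}\bigvee_{j=1}^{dm^2}(x_{ij}\wedge z_{ij})$ for all $\x\in\cx$ and $\z\in\cz$.
\item $\Var(\ca)\le(q-2)^{-2m}$.
\end{itemize}
In particular, $q=19$ gives $d=1444$ and $\Var(\ca)\le17^{-2m}$.
\end{theorem}

\paragraph{The Construction} Let $w=4qm^2$ and $I=[m]\times[w]$, so that $G=\integers_q^I$ is the group of $m\times w$ matrices over $\integers_q$. Set $f(\y)=1$ if every row of $\y$ contains a zero, and $f(\y)=-1$ otherwise. Sample $\y\sim\cd$ as follows:
\begin{enumerate}
\item Let $t$ be the number of heads in $2m-1$ fair coin tosses.
\item Independently for each row $i$, put zeros in a uniformly random set of exactly $s_i(t):=(t-2i+1)^2$ cells.
\item Fill all other cells with independent, uniformly random nonzero elements of $\integers_q$.
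\end{enumerate}
The zeros are sparse, since $s_i(t)\le4m^2=w/q$. Row $i$ has no zero exactly when $t=2i-1$. As $0\le t\le 2m-1$, some row has no zero exactly when $t$ is odd. That is,
\[
f(\y)=(-1)^t .
\]

The whole proof lies in the next lemma.

\begin{lemma}
\label{lem:key}
For every $\ba\in G$ we have $\abs{\inner{f,\chi_\ba}_\cd}\le(q-2)^{-m}$.
\end{lemma}

\begin{proof}
For a set of cells $U\subseteq I$, with $u_i$ cells in row $i$, let
\begin{equation}
\label{eq:moment}
P_U(t):=q^{|U|}\Pr[\,\y\text{ vanishes on }U\mid t\,]=\prod_{i=1}^m\prod_{r=0}^{u_i-1}\frac{q\,(s_i(t)-r)}{w-r}.
\end{equation}
If $u_i>s_i(t)$ for some $i$, both the probability and the product are zero. Otherwise every factor lies in $[0,1]$, because $qs_i(t)\le w$. Hence $c_U:=\E_t[(-1)^tP_U(t)]$ satisfies $|c_U|\le1$.

The product in Eq.~(\ref{eq:moment}) is also a polynomial in $t$ of degree $2|U|$. A finite difference of order $2m-1$ annihilates polynomials of smaller degree, so for $|U|<m$,
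\[
c_U=2^{-(2m-1)}\sum_{t=0}^{2m-1}(-1)^t\binom{2m-1}{t}P_U(t)=0 .
\]
Since $q-2\ge1$, the two facts together give $|c_U|\le(q-2)^{|U|-m}$ for every $U$.

Now let $S=\{e\in I:a_e\ne0\}$, and condition on $t$ and on the positions of the zeros. The cells are then independent. For $e\in S$ we have $\sum_{v\in\integers_q}\omega^{a_ev}=0$, so the conditional mean of $\omega^{a_ey_e}$ is $-1/(q-1)$ if the cell is nonzero, and it is $1$ if the cell is zero. Therefore,
\[
\inner{f,\chi_\ba}_\cd
=\E\Big[(-1)^t\prod_{e\in S}\frac{q\,\ind\{y_e=0\}-1}{q-1}\Big]
=\frac{1}{(q-1)^{|S|}}\sum_{U\subseteq S}(-1)^{|S\setminus U|}c_U .
\]
By the binomial theorem,
\[
\abs{\inner{f,\chi_\ba}_\cd}\le\frac{1}{(q-1)^{|S|}}\sum_{U\subseteq S}(q-2)^{|U|-m}=(q-2)^{-m}. \qedhere
\]
\end{proof}

It remains to write the shifts of $f$ as Boolean formulas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ca$ consist of the shifts $(f_\z,\cd_\z)$, for $\z\in G$. Here $f_\z(\x)=1$ if and only if $\x$ and $\z$ agree somewhere in every row. The shifts are distinct: if $z_{ij}\ne z'_{ij}$, take $x_{il}=z'_{il}+1$ for $l\ne j$ and let $\x$ equal $\z$ in all remaining cells, so that $f_\z(\x)=1$ and $f_{\z'}(\x)=-1$. Lemmas~\ref{lem:shift} and~\ref{lem:key} give $\Var(\ca)\le(q-2)^{-2m}$.

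Encode each entry $v\in\integers_q$ by $q$ bits, of which only the bit indexed by $v$ is true. This identifies $G$ with a set $\cx=\cz$ of Boolean matrices with $m$ rows and $qw=dm^2$ columns. Two entries are equal exactly when their encodings share a true bit. So, under this identification, $f_\z$ is the function in Eq.~(\ref{eq:target}).
\end{proof}

\begin{remark}
The original proof passes through a stronger statement: the matrix $M=[f_\z(\x)\cd_\z(\x)]_{\z,\x}$ satisfies $\frac{|\cx|}{|\ca|}\norm{M}_2^2\le17^{-2m}$. This holds for our family too. Indeed, $|\cx|=|\ca|$, and the proof of Lemma~\ref{lem:shift} without its last inequality shows that $\norm{M}_2\le\epsilon$.
\end{remark}

\subsection{Hardness of Approximation by Depth-Two Networks}

Let $\ca$ be any distribution family with $\cx,\cz\subseteq\{\pm1\}^n$. It induces the function $F(\x,\z)=f_\z(\x)$, and the distribution $\cd'$ that draws $\z$ uniformly and then $\x\sim\cd_\z$. Consider a network
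\[
g(\x,\z)=\sum_{i=1}^k u_i\,\sigma\big(\inner{\bw^{(i)},\x}+\inner{\bv^{(i)},\z}+b_i\big),
\]
where $\sigma$ is $1$-Lipschitz and each of $\bw^{(i)},\bv^{(i)},\bu,\bb$ has Euclidean norm at most $R$.

\begin{theorem}
\label{thm:network}
Every such network satisfies
\[
L_{F(\cd')}(g)\ge\ell_0-\sqrt{k}\,R\,\big(|\sigma(0)|+4R\sqrt n\big)\sqrt{\Var(\ca)} .
\]
\end{theorem}

\begin{proof}
For any $\phi:\cx\to\reals$ and $\psi:\cz\to[-1,1]$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:product}
\Big|\E_{\cd'}\big[F(\x,\z)\phi(\x)\psi(\z)\big]\Big|\le\E_\z\abs{\inner{f_\z,\phi}_{\cd_\z}}\le\norm{\phi}_\infty\sqrt{\Var(\ca)} .
\end{equation}
Put $\rho=R\sqrt n$. Each neuron has the form $\sigma(\alpha(\x)+\beta(\z))$, with $|\alpha|\le2\rho$ and $|\beta|\le\rho$. A Lipschitz function is the integral of its derivative, which we set to zero where it is undefined. So,
\[
\sigma\big(\alpha(\x)+\beta(\z)\big)=\sigma\big(\alpha(\x)\big)+\int_{-\rho}^{\rho}\sigma'\big(\alpha(\x)+s\big)\,\psi_s(\z)\,ds,
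\]
where $\psi_s(\z)=\ind\{0<s<\beta(\z)\}-\ind\{\beta(\z)<s<0\}$. We have $|\sigma(\alpha(\x))|\le|\sigma(0)|+2\rho$ and $|\sigma'|\le1$. Apply Eq.~(\ref{eq:product}) to the first term, and to the integrand for each $s$. This bounds the absolute correlation of the neuron with $F$ by $(|\sigma(0)|+4\rho)\sqrt{\Var(\ca)}$. Since $\sum_i|u_i|\le\sqrt kR$, the claim follows from Eq.~(\ref{eq:tangent}).
\end{proof}

The bound of \citet{malach2020} is $\ell_0-6\sqrt kR^2n^{5/6}\Var(\ca)^{1/3}$. It assumes in addition that the loss is $1$-Lipschitz, and its proof uses the normalization $\sigma(0)=0$.\footnote{This enters through the inequality $|\sigma(a)|\le|a|$. Some control of $\sigma(0)$ is necessary. For a single pair with $f\equiv1$, the choice $k=1$, $u_1=R$, $\sigma\equiv1/R$ has zero hinge-loss, however small $R$ is.} Under this normalization Theorem~\ref{thm:network} implies their bound, because $\Var(\ca)\le1$. Combining it with Theorem~\ref{thm:main} yields the result for $\mathrm{AC}^0$:

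\begin{corollary}
Let $n=1444m^3$ and $F(\x,\z)=\bigwedge_{i=1}^{m}\bigvee_{j=1}^{1444m^2}(x_{ij}\wedge z_{ij})$. There is a distribution $\cd'$ over $\{\pm1\}^{2n}$ under which every network $g$ as above, with $\sigma(0)=0$, satisfies
\[
L_{F(\cd')}(g)\ge\ell_0-4R^2\sqrt{kn}\cdot17^{-m}.
\]
\end{corollary}

\subsection{Hardness of Approximating and Learning DNFs}

Take $q=19$ and $n=1444m^3$. Each $-f_\z$ is a DNF with $m$ terms, and negating all targets preserves the variance. We thus have a family of DNFs with variance $2^{-\Omega(n^{1/3})}$. For completeness, we repeat the deduction of \citet{malach2020} for linear classes.

\begin{corollary}
For every $\Psi:\{\pm1\}^n\to[-1,1]^N$ there are a DNF $f$ with $m$ terms and a distribution $\cd$ such that every $h_\bw(\x)=\inner{\bw,\Psi(\x)}$ satisfies
\[
L_{f(\cd)}(h_\bw)\ge\ell_0-\norm{\bw}_2\sqrt N\cdot17^{-m}.
\]
\end{corollary}

\begin{proof}
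The average of $\sum_{i=1}^N\inner{f,\Psi_i}_\cd^2$ over the negated family is at most $N\cdot17^{-2m}$. Choose a pair $(f,\cd)$ for which the sum is at most its average, and apply Eq.~(\ref{eq:tangent}) and the Cauchy--Schwarz inequality.
\end{proof}

The lower bounds of \citet{malach2020} for correlation queries and for gradient-descent also depend on the family only through its variance, so they apply to our family as they stand. General statistical queries behave differently: \citet{patel2026} learns DNFs whose $m$ terms lie in disjoint blocks of $m^2$ variables with $2^{\tilde O(m^{2/3})}$ such queries, of tolerance $2^{-\tilde O(m^{2/3})}$.

\end{document}
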